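# The Price of Topological Invariance in Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Poggio, Chuang and Ziyin showed that gradient descent on a permutation-symmetric $K$-smooth loss moves the neurons by homeomorphisms when the learning rate is below $1/K$. We determine how much faster another optimizer with this guarantee can be. Consider all permutation-equivariant optimizers that compute their moves from gradients and loss values, with arbitrary memory, adaptivity and coupling between neurons. Among those that preserve topology, the best worst-case error on convex losses after $T$ steps is exactly $KR^2/(4T+2)$, where $R$ is the initial distance to a minimizer. This is the error of gradient descent at the critical learning rate, so neither the order nor the constant can be improved. For optimizers that treat neurons separately, acceleration is impossible even if only the final output must keep neurons distinct. Two constructions show that acceleration returns when the hypotheses are relaxed.

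## 1 Introduction

Training a layer of a neural network moves a cloud of neurons through weight space. Yang et al. (2025) showed that permutation symmetry constrains this motion. If the update rule is equivariant and $K$-Lipschitz, every step with learning rate $\eta<1/K$ is a homeomorphism of the neuron set. They call $\eta^*=1/K$ the topological critical point. They note that it also optimizes the usual one-step descent bound, and they suggest a deeper link between topology and optimization.

Their theorem certifies slow training. On convex losses, gradient descent (GD) below $\eta^*$ has error of order $1/T$, while accelerated methods reach $1/T^2$. One might hope to extend the theorem to a faster optimizer that uses momentum, preconditioning or a line search. We prove that no such extension exists, and we locate the boundary of this obstruction.

1. **GD at the critical point is exactly optimal.** Among topology-preserving optimizers driven by gradients and loss values, the minimax error is $KR^2/(4T+2)$. This holds in every neuron dimension and at every width from two to infinity (Theorems 1 and 2).
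2. **Folding and later unfolding does not accelerate.** Suppose an optimizer treats neurons separately and only its output map must be injective. Its best contraction factor on $\mu$-strongly convex losses is then exactly $(1-\mu/K)^T$. Letting $M$ neurons share a position gains at most a factor $M^{1/D}$ in dimension $D$ (Theorem 3).
3. **The hypotheses are needed.** An optimizer that reads neuron positions can accelerate and preserve topology. At finite width, an optimizer that couples neurons and makes unconstrained intermediate queries can accelerate without merging neurons in its output (Propositions 1 and 2).

The main mechanism is a volume count. Symmetry forces neurons that have seen the same gradients to move as a rigid block, and blocks that may not overlap cannot be compressed. The argument applies even in dimension one, where unconstrained minimization by bisection converges exponentially.

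Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 treats momentum and Adam, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Background

**Topological Invariance.** The closest work is Yang et al. (2025). They compare a configuration with the one obtained by swapping two neurons. This shows that one step changes the distance between the two by a factor in $[1-\eta K,1+\eta K]$. We reuse their swap argument. Their result is a sufficient condition for invariance, and it does not limit what other invariant optimizers can achieve.

**Rates of First-Order Methods.** The unrestricted dimension-free rate for smooth convex losses is $\Theta(1/T^2)$ (Nemirovsky and Yudin, 1983; Nesterov, 2004). Stronger lower bounds are known for updates of a prescribed form:

- time-invariant oblivious methods (Arjevani and Shamir, 2016);
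- the heavy-ball method (Goujaud et al., 2023);
- GD with a predetermined schedule, whose optimal order is $T^{-\log_2(1+\sqrt2)}$ (Altschuler and Parrilo, 2023; Jeong and Hong, 2026).

Guille-Escuret et al. (2022) prove that GD is optimal on a larger, nonconvex function class. We keep the standard convex class and allow arbitrary nonlinear dependence on past gradients.

Our matching upper bound is Theorem 3.1 of Drori and Teboulle (2014). For a convex $K$-smooth $L$ and $0<\eta\le 1/K$, GD started within distance $R$ of a minimizer satisfies

$$L(\mathcal X^{(T)})-\min L\le \frac{KR^2}{4T\eta K+2}.\tag{1}$$

They show that a Huber function attains (1) for GD. We use Huber functions against all topology-preserving optimizers.

**Dependence on the Initialization.** Chen et al. (2018) study trade-offs between stability and speed. Attia and Koren (2021) show that Nesterov's method can separate nearby initializations exponentially fast. Their losses alternate between affine and maximally curved pieces, a device we also use. Sander et al. (2021) show that momentum dynamics represent maps that first-order flows cannot. Stability bounds how far trajectories separate, whereas we ask that they never meet. The two differ already for GD: with $1/K<\eta\le 2/K$ it is nonexpansive on convex losses but can merge neurons.

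## 3 Preliminaries

**Notations.** A configuration is a collection $\mathcal X=\{\boldsymbol x_i\}_{i\in I}$ of neurons in $\mathbb R^D$. The index set carries a measure $m$, and $\|\mathcal X\|^2=\int\|\boldsymbol x_i\|^2\,dm(i)$. Lebesgue measure is written $\operatorname{vol}$. A function is $K$-smooth if its gradient is $K$-Lipschitz. Convex losses are assumed to have a minimizer. We use two settings.

- **Finite width.** Here $I=\{1,\dots,n\}$ with counting measure. Losses are $K$-smooth and symmetric under permutations of the neurons.
- **Infinite width.** Here $m$ is a probability distribution on $\mathbb R^D$ with a density and finite second moment, and $I$ is its support. Neuron $\boldsymbol z$ starts at $\boldsymbol z$, and $\varphi_t(\boldsymbol z)$ is its position at time $t$. Losses have the form $L_f(\mathcal X)=\int f(\boldsymbol x_i)\,dm(i)$ with $f$ $K$-smooth, and neuron $i$ receives the gradient $\nabla f(\boldsymbol x_i)$.

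Let $R>0$ be the distance from $\mathcal X^{(0)}$ to the set of minimizers. We measure performance by

$$\operatorname{err}_T=\frac{L(\mathcal X^{(T)})-\min L}{KR^2}.$$

**Problem Setting.** An optimizer queries $\mathcal X^{(0)},\dots,\mathcal X^{(T-1)}$ and outputs $\mathcal X^{(T)}$. Query $t$ returns the gradients $\mathcal G^{(t)}=\{\boldsymbol g_i^{(t)}\}_{i\in I}$ and the loss value $\ell^{(t)}$. We consider three properties.

- **(A1) Gradient-Driven Property.** For some maps $\Phi^{(t)}$,
$$\mathcal X^{(t)}=\mathcal X^{(0)}+\Phi^{(t)}\big(\mathcal G^{(0)},\dots,\mathcal G^{(t-1)};\ell^{(0)},\dots,\ell^{(t-1)}\big).$$
These maps may depend on $K$, $T$ and $m$, and need not be continuous. We assume only that the iterates are Borel functions of the index.
- **(A2) Equivariance Property.** Swapping entries $i$ and $j$ of every gradient argument swaps entries $i$ and $j$ of $\Phi^{(t)}$.
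- **(A3) Neuronwise Property.** For some Borel maps $\phi_t$,
$$\boldsymbol x_i^{(t)}=\boldsymbol x_i^{(0)}+\phi_t\big(\boldsymbol g_i^{(0)},\dots,\boldsymbol g_i^{(t-1)}\big).$$

A3 implies A1 and A2. It covers GD with any predetermined schedule, heavy ball, Nesterov's method, Adam and iterate averaging. A1 and A2 also cover global clipping, line searches, conjugate gradients, L-BFGS, Shampoo and Muon. They exclude decoupled weight decay, which reads positions.

An optimizer is **topology-preserving** if, for every convex $K$-smooth loss, every initialization and every $t\le T$, the map $\boldsymbol x_i^{(0)}\mapsto\boldsymbol x_i^{(t)}$ is a homeomorphism between the neuron sets. At finite width this means that distinct neurons stay distinct. GD with $\eta<1/K$ has this property, even for nonconvex losses (Yang et al., 2025, Theorem 1).

The definition concerns the weights alone. If optimizer state counted as part of a neuron, any method could avoid merging by storing a copy of the initial weights.

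Finally, a map has **multiplicity at most $M$** if Lebesgue-almost every point has at most $M$ preimages. Injective maps have multiplicity at most $1$.

## 4 Topological Limits on the Speed of Learning

We begin with three lemmas. The first adapts Lemma 1 of Yang et al. from equal positions to equal gradients.

**Lemma 1 (Rigidity).** *Assume A1 and A2. If $\boldsymbol g_i^{(s)}=\boldsymbol g_j^{(s)}$ for all $s<t$, then $\boldsymbol x_i^{(t)}-\boldsymbol x_i^{(0)}=\boldsymbol x_j^{(t)}-\boldsymbol x_j^{(0)}$.*

**Lemma 2 (Packing).** *Let $\varphi$ have multiplicity at most $M$. Let $H$ be a countable disjoint union of Borel sets, on each of which $\varphi$ is a translation. Then $\operatorname{vol}(H\cap\varphi^{-1}(A))\le M\operatorname{vol}(A)$ for every Borel set $A$.*

A neuron can therefore take part in compression only after it visits a region where the loss is curved. The same packing bound limits how many neurons can make their first visit at a given step.

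**Lemma 3 (Speed Limit).** *Assume A1 and A2 at infinite width, with $I=J\times\mathbb R^{D-1}$ for an interval $J$. Suppose that at each step a neuron's gradient depends only on its current first coordinate, and is constant on each of $(-\infty,-\tau)$ and $(\tau,\infty)$. Then the first coordinate of $\varphi_t(\boldsymbol z)$ is a function $p_t(z_1)$.*

*If $\varphi_1,\dots,\varphi_T$ have multiplicity at most $M$, there is a Borel set $H\subseteq J$ such that*

$$\operatorname{vol}(J\setminus H)\le 2M\tau T,\qquad \operatorname{vol}(H\cap p_T^{-1}(A))\le M\operatorname{vol}(A)\quad\text{for all Borel }A.\tag{2}$$

*If these maps are injective and $\varphi_T$ is continuous, then*

$$|p_T(s)-p_T(s')|\ge|s-s'|-2\tau T\qquad(s,s'\in J).\tag{3}$$

Lemma 3 uses no convexity, and the gradient field may change from step to step. For example, take a two-layer network with frozen equal output weights, scalar inputs of magnitude at least one, and a ReLU smoothed on $[0,\tau]$. The lemma applies to it for any labels, differentiable loss and minibatches.

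### 4.1 Invariance at Every Step

Define the Huber function

$$h_\tau(s)=\begin{cases}Ks^2/2,&|s|\le\tau,\\ K\tau(|s|-\tau/2),&|s|>\tau.\end{cases}$$

**Theorem 1 (Main).** *Consider optimizers satisfying A1 and A2 at infinite width, for any $D,T\ge1$. Let $f_\tau(\boldsymbol x)=h_\tau(x_1)$.*

*i. Let $m$ have full support and be symmetric under $\boldsymbol z\mapsto-\boldsymbol z$. If $\varphi_1,\dots,\varphi_T$ are injective and $\varphi_T$ is continuous in the run on $L_{f_\tau}$, then*

$$L_{f_\tau}(\mathcal X^{(T)})\ge\int h_\tau\big((|z_1|-T\tau)_+\big)\,dm(\boldsymbol z).$$

*The right side is the loss after $T$ steps of GD with $\eta=1/K$.*

*ii. Taking the infimum over topology-preserving optimizers and the supremum over convex $K$-smooth losses and initializations,*

$$\inf\ \sup\ \operatorname{err}_T=\frac1{4T+2}.$$

*iii. Let $\tau=1/(4MT)$. Under $m$, let $z_1$ be uniform on $[-1,1]$ and the other coordinates be independent standard Gaussians. If $\varphi_1,\dots,\varphi_T$ have multiplicity at most $M$ in the run on $L_{f_\tau}$, then*

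$$\operatorname{err}_T\ge\frac{9}{128M^2T}.$$

Part i concerns one fixed loss and holds run by run. It therefore applies to optimizers that know the loss in advance, and to those with a random seed shared by all neurons. Part iii shows that the failure of injectivity cannot be confined to a null set. An optimizer with an $O(1/T^2)$ guarantee must, on some loss and at some step, cover a set of positive volume $\Omega(\sqrt T)$ times.

The minimax value does not depend on having infinitely many neurons.

**Theorem 2 (Finite Width).** *For every $n\ge2$ and $D,T\ge1$, the identity in Theorem 1(ii) holds at width $n$.*

### 4.2 Invariance of the Output Alone

An optimizer might fold the neuron set at intermediate queries and undo the fold later. This looks promising because the exact proximal map of a smooth convex function is a homeomorphism for every step size, and accelerated methods approximate it quickly. For neuronwise optimizers, no approximation at accelerated cost can remain injective.

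**Theorem 3 (Output Invariance).** *Let $m$ be the standard Gaussian or the uniform distribution on the unit ball. Let an optimizer satisfy A3, and suppose that $\varphi_T$ has multiplicity at most $M$ for every convex $K$-smooth $f$. For any $0<\mu<\nu<K$, there is a real-analytic $f$ with all Hessian eigenvalues in $[\mu,\nu]$ such that*

$$\|\mathcal X^{(T)}-\mathcal X^*\|\ge M^{-1/D}\Big(1-\frac\nu K\Big)^T\|\mathcal X^{(0)}-\mathcal X^*\|,$$

*where $\mathcal X^*$ minimizes $L_f$. Moreover, over convex $K$-smooth losses,*

$$\sup\operatorname{err}_T\ge\frac{M^{-2/D}}{e\,(4T+2)}.$$

Nothing is required of the intermediate maps, and $\varphi_T$ need not be continuous. GD with $\eta<1/K$ contracts distances by $1-\eta\mu$ per step on $\mu$-strongly convex losses. Letting $\nu\downarrow\mu$ and $\eta\uparrow1/K$ shows that the optimal factor for $M=1$ is exactly $(1-\mu/K)^T$. An $O(1/T^2)$ guarantee requires $M\ge(cT)^{D/2}$ for a constant $c>0$.

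The bounds for $M=1$ also hold at every width $n\ge2$. A neuronwise optimizer whose output never merges two neurons has an injective $\varphi_T$, and the theorem supplies a slow starting point for all $n$ neurons.

### 4.3 Two Ways to Accelerate

The first construction drops A1.

**Proposition 1 (Reading Positions).** *At every finite width there is an equivariant optimizer that reads $\mathcal X^{(0)}$ and has $\operatorname{err}_T\le2/(T+1)^2$ on convex losses. On every loss, and for all $t\le T$ and $i,j\in I$, it satisfies*

$$\frac{\|\boldsymbol x_i^{(0)}-\boldsymbol x_j^{(0)}\|}{1+(T+1)^2/4}\le\|\boldsymbol x_i^{(t)}-\boldsymbol x_j^{(t)}\|\le\|\boldsymbol x_i^{(0)}-\boldsymbol x_j^{(0)}\|.$$

Theorem 2 allows coupling between neurons, and Theorem 3 allows unconstrained queries. The second construction shows that a finite-width lower bound cannot allow both.

**Proposition 2 (Coupling with Unconstrained Queries).** *For every $n\ge2$ and $\varepsilon\in(0,1)$, there is an optimizer satisfying A1 and A2 with $T=O(n\varepsilon^{-1/2}\log(n/\varepsilon))$. Its output never merges distinct neurons on a symmetric $K$-smooth loss, and $\operatorname{err}_T\le\varepsilon$ when the loss is convex.*

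At width $n$, the results combine as follows.

| Optimizer | Neurons must stay distinct | Best worst-case $\operatorname{err}_T$ |
|---|---|---|
| A1 and A2 | at every step | exactly $\frac1{4T+2}$ |
| A3 | in the output | between $\frac1{e(4T+2)}$ and $\frac1{4T+2}$ |
| A1 and A2 | in the output | $O(n^2\log^2(nT)/T^2)$ |
| Equivariant, reads positions | at every step | at most $\frac2{(T+1)^2}$ |

## 5 Examples: Momentum and Adam

For two standard optimizers, the critical point for the weights lies far below $1/K$.

### 5.1 Momentum

Heavy ball with momentum $\beta\in(0,1)$ is

$$\mathcal X^{(t+1)}=\mathcal X^{(t)}-\eta\mathcal G^{(t)}+\beta(\mathcal X^{(t)}-\mathcal X^{(t-1)}),\qquad\mathcal X^{(-1)}=\mathcal X^{(0)}.$$

**Proposition 3.** *At finite width $n\ge2$, heavy ball keeps distinct neurons distinct at all times, on all symmetric $K$-smooth losses, if and only if $\eta K\le(1-\sqrt\beta)^2$.*

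This is the critical-damping threshold from the classical analysis of quadratics (Polyak, 1964). At $\beta=0.9$, it limits the effective step $\eta/(1-\beta)$ to about $0.026/K$.

### 5.2 Adam

The first step of bias-corrected Adam is $x\mapsto x-\eta g/(|g|+\epsilon)$. Take $f(x)=Kx^2/2$ and $\eta>\epsilon/K$. The neurons at $0$ and at $\eta-\epsilon/K$ both move to $0$. Adam's critical learning rate for the weights is therefore at most $\epsilon/K$. This is consistent with Yang et al., who establish equivariance for Adam but do not bound its Lipschitz constant.

## 6 Discussion

**Topology and Optimization.** The results give a precise form to the link suggested by Yang et al. The rate of GD at $\eta^*=1/K$ is the best worst-case rate compatible with invariance in the whole class A1–A2. Any optimizer in this class with a better guarantee must break topology on some convex loss, whether it uses momentum, long steps or curvature estimates.

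**Limitations.** These are worst-case statements, and they do not say how often neurons merge in ordinary training. For $D\ge2$, Theorem 1 uses a neuron set that is unbounded in the remaining coordinates, as under Gaussian initialization. Theorems 2 and 3 do not need this.

**Open Questions.** We do not know whether the factor $e$ in Theorem 3 can be removed. We also do not know whether Proposition 2 has a version whose cost is independent of the width.

## A Proofs of Theoretical Results

For a fixed pair $i,j$, write $\Delta\boldsymbol x=\boldsymbol x_i-\boldsymbol x_j$, and similarly for other collections. At finite width, let $P$ swap $i$ and $j$. Symmetry gives $\nabla L(P\mathcal X)=P\nabla L(\mathcal X)$. Applying smoothness to $\mathcal X$ and $P\mathcal X$ gives the swap inequality of Yang et al.:

$$\|\Delta\boldsymbol g\|\le K\|\Delta\boldsymbol x\|.\tag{4}$$

If $L$ is also convex, cocoercivity of the gradient at the same two points gives

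$$\|\Delta\boldsymbol g\|^2\le K\langle\Delta\boldsymbol g,\Delta\boldsymbol x\rangle.\tag{5}$$

### A.1 Proof of Lemma 1

Swapping $i$ and $j$ fixes every argument of $\Phi^{(t)}$. By A2 it fixes the value, so entries $i$ and $j$ of the value agree. ∎

### A.2 Proof of Lemma 2

Write $H=\bigsqcup_kH_k$, with $\varphi(\boldsymbol z)=\boldsymbol z+\boldsymbol u_k$ on $H_k$. Then

$$\operatorname{vol}(H\cap\varphi^{-1}(A))=\sum_k\operatorname{vol}((H_k+\boldsymbol u_k)\cap A)=\int_A\#\{k:\boldsymbol y\in H_k+\boldsymbol u_k\}\,d\boldsymbol y.$$

Different indices $k$ give different preimages of $\boldsymbol y$. The integrand is therefore at most $M$ almost everywhere. ∎

### A.3 Proof of Lemma 3

By induction and Lemma 1, neurons with the same $z_1$ have the same gradient history and the same displacement. Hence $\varphi_t(\boldsymbol z)=\boldsymbol z+\boldsymbol u_t(z_1)$ for some function $\boldsymbol u_t$, and this defines $p_t$.

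We have $\varphi_t(\boldsymbol z)=\boldsymbol y$ exactly when $p_t(z_1)=y_1$ and $\boldsymbol z=\boldsymbol y-\boldsymbol u_t(z_1)$. Since $I=J\times\mathbb R^{D-1}$, the preimages of $\boldsymbol y$ under $\varphi_t$ correspond bijectively to those of $y_1$ under $p_t$. Thus $p_t$ inherits injectivity and multiplicity bounds from $\varphi_t$.

Set $H_0=J$ and $H_{t+1}=\{s\in H_t:|p_t(s)|>\tau\}$. We claim that $H_t$ is a disjoint union of at most $2^t$ intervals, on each of which the gradient history before time $t$ is constant. This is clear for $t=0$. Given the claim at time $t$, Lemma 1 shows that $p_t$ is a translation on each interval. The parts of that interval sent above $\tau$ and below $-\tau$ are again intervals, and each receives a single gradient. This proves the claim at time $t+1$.

Lemma 2 with $A=[-\tau,\tau]$ now gives $\operatorname{vol}(H_t\setminus H_{t+1})\le2M\tau$. Put $H=H_T$. Summing over $t<T$ proves the first part of (2), and Lemma 2 at time $T$ proves the second.

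Under the last hypothesis, $p_T$ is continuous and injective on an interval, so it is monotone. For $s<s'$, the set $A=p_T([s,s'])$ is an interval of length $|p_T(s)-p_T(s')|$. By (2) with $M=1$, this length is at least $\operatorname{vol}(H\cap[s,s'])\ge s'-s-2\tau T$. ∎

### A.4 Proof of Theorem 1

The function $f_\tau$ is convex and $K$-smooth, and its gradient satisfies the hypothesis of Lemma 3. The minimum loss is $0$, and $R^2=\int z_1^2\,dm$.

**Part i.** The function $h_\tau$ is even, convex and nondecreasing on $[0,\infty)$. By (3),

$$\frac{h_\tau(p_T(s))+h_\tau(p_T(-s))}2\ge h_\tau\Big(\frac{p_T(s)-p_T(-s)}2\Big)\ge h_\tau\big((|s|-T\tau)_+\big).$$

Integrating over $s=z_1$ and using the symmetry of $m$ gives the inequality. A GD step with $\eta=1/K$ sends $s$ to $\operatorname{sign}(s)(|s|-\tau)_+$, which identifies the right side.

**Part ii.** Take $\tau=1/(2T+1)$. Let $m$ be the equal mixture of two isotropic Gaussians centered at $\pm\boldsymbol e_1$. As their variance tends to zero, $R^2\to1$ and the bound in part i tends to

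$$h_\tau(1-T\tau)=K\tau\big(1-(T+\tfrac12)\tau\big)=\frac K{4T+2}.\tag{6}$$

This proves the lower bound. For the upper bound, GD with $\eta<1/K$ is topology-preserving. Apply (1) to each neuron, integrate, and let $\eta\uparrow1/K$.

**Part iii.** Here $J=[-1,1]$ and $R^2=1/3$. By (2), $\operatorname{vol}(H)\ge3/2$, and the part of $H$ sent into $[-\frac1{2M},\frac1{2M}]$ has length at most $1$. So $|p_T(z_1)|>\frac1{2M}$ with probability at least $1/4$. Since $\tau\le\frac1{4M}$,

$$L_{f_\tau}(\mathcal X^{(T)})\ge\frac14\cdot K\tau\cdot\frac3{8M}=\frac{3K}{128M^2T}.$$

Dividing by $KR^2$ finishes the proof. ∎

### A.5 Proof of Theorem 2

The upper bound again follows from (1). For the lower bound we use indistinguishable runs, in the style of Nemirovsky and Yudin (1983).

Let $\Pi$ be the orthogonal projection that subtracts the mean from the neurons' first coordinates and sets all other coordinates to zero. Put $\tau=1/(2T+1)$ and

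$$L(\mathcal X)=h_\tau(\|\Pi\mathcal X\|).$$

This loss is symmetric, convex and $K$-smooth. Let $\mathcal V$ be the unit vector in the range of $\Pi$ whose first coordinates are a positive multiple of $(n-1,-1,\dots,-1)$. Let $W$ be the subspace on which $\boldsymbol x_2=\dots=\boldsymbol x_n$. For $\mathcal X\in W$ and $d=\langle\mathcal V,\mathcal X\rangle$,

$$\Pi\mathcal X=d\,\mathcal V,\qquad L(\mathcal X)=h_\tau(d),\qquad\nabla L(\mathcal X)=h_\tau'(d)\,\mathcal V.$$

Run a topology-preserving optimizer from $\mathcal X^{(0)}=\mathcal V$, so that $R=1$. By Lemma 1 the run stays in $W$. Write $d_t=\langle\mathcal V,\mathcal X^{(t)}\rangle$. We claim that $d_t\ge1-t\tau$ for all $t\le T$.

Suppose the claim first fails at time $t$. For every $s<t$, both $d_s>\tau$ and $d_s-d_t>\tau$. Consider the loss $\widetilde L=L+K\tau d_t$. At the point $\mathcal X^{(s)}-\mathcal X^{(t)}\in W$, its gradient is $K\tau\mathcal V$ and its value is

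$$K\tau(d_s-d_t-\tau/2)+K\tau d_t=h_\tau(d_s).$$

These are the answers that the original run received at time $s$. By A1 and induction, the run on $\widetilde L$ from $\mathcal X^{(0)}-\mathcal X^{(t)}$ has iterates $\mathcal X^{(s)}-\mathcal X^{(t)}$ for $s\le t$. Its first two neurons start at different points, because $d_0-d_t>0$. At time $t$ all its neurons are at the origin. This contradicts topology preservation.

Hence $d_T\ge1-T\tau$, and (6) gives the lower bound. ∎

### A.6 Proof of Theorem 3

We compare a random smooth loss with a version whose gradient is a fine staircase. Lemma 2 applies to neurons that query only the flat parts of the staircase. As the stairs become finer, the answers these neurons receive become indistinguishable from answers for the smooth loss.

**A random smooth loss.** Fix $\mu<b<\nu'<\nu$ and $\delta>0$, and put $a=\nu'/K$. For $\xi\in\mathbb R^{D\times T}$ and $1\le k\le D$, define

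$$Q_k(s)=\sum_{j=0}^{T-1}\xi_{kj}s^j,\qquad\psi_k(x)=bx+Q_k(\tanh x).$$

Give $\xi$ a continuous density $\pi$, supported so close to $0$ that $\mu\le\psi_k'\le\nu'$ everywhere and $|\psi_k(0)|\le\delta$. Let $f_\xi$ have partial derivatives $\partial_kf_\xi(\boldsymbol x)=\psi_k(x_k)$. It is real-analytic, and its minimizer has norm at most $\sqrt D\,\delta/\mu$.

**The law of adaptive answers.** Call an array $y=(y_{t,k})_{0\le t<T,\,1\le k\le D}$ *regular* if, for each $k$, its $T$ entries are distinct. For regular $y$, put $s_{t,k}=\tanh y_{t,k}$. By polynomial interpolation, each array $v$ determines a unique $\xi(y,v)$ with $\psi_k(y_{t,k})=v_{t,k}$ for all $t,k$. Define

$$\pi_y(v)=\frac{\pi(\xi(y,v))}{\prod_k\prod_{r<t}|s_{t,k}-s_{r,k}|}.$$

This is continuous in $(y,v)$ for regular $y$.

A *query rule* is a Borel map $v\mapsto y(v)$ in which row $t$ of $y$ depends only on rows $0,\dots,t-1$ of $v$. Its answer array is the unique solution of $v_{t,k}=\psi_k(y_{t,k}(v))$. The next lemma is an instance of the standard fact that adaptive sampling does not change a likelihood.

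**Lemma 4.** *On the set of $v$ for which $y(v)$ is regular, the answer array has density $\pi_{y(v)}(v)$.*

*Proof.* Whenever an entry repeats an earlier one in its column, replace it by one plus the largest earlier entry. This does not change $y(v)$ on the stated set. We may thus assume that $y(v)$ is always regular.

Let $\omega_{t,k}(s)=\prod_{r<t}(s-s_{r,k})$, and let $Q_k^{(t)}$ be the quotient of $Q_k$ on division by $\omega_{t,k}$. Fix the first $t$ rows of answers. They determine the remainder of this division and the next node $s_{t,k}$. Thus $v_{t,k}$ is a known constant plus $\omega_{t,k}(s_{t,k})\,Q_k^{(t)}(s_{t,k})$. Also,

$$Q_k^{(t)}(s)=Q_k^{(t)}(s_{t,k})+(s-s_{t,k})\,Q_k^{(t+1)}(s).$$

In monomial coefficients, the map $Q_k^{(t)}\mapsto(v_{t,k},Q_k^{(t+1)})$ is therefore an affine bijection with determinant $\pm\omega_{t,k}(s_{t,k})$. Apply these changes of variables for $t=0,\dots,T-1$, each time holding the earlier answers fixed by Fubini's theorem. The resulting density is $\pi_{y(v)}(v)$. ∎

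**A random staircase.** Fix an integer $N\ge1$. View each cell $[j/N,(j+1)/N)$ as a circle, and independently choose in it a uniformly random arc of length $a/N$. Let $B$ be the union of these arcs, and define

$$q(x)=\frac1a\int_0^x\mathbf 1_B(u)\,du.$$

This construction has four properties:

- $q$ is nondecreasing and $1/a$-Lipschitz;
- $q$ fixes every point $j/N$, so $|q(x)-x|\le1/N$;
- $q$ takes countably many values outside $B$;
- fixed points in different cells avoid $B$ independently, each with probability $1-a$.

Take independent copies $(B_k,q_k)$ for $1\le k\le D$, independent of $\xi$. Let $f_{\xi,q}$ have partial derivatives $\psi_k(q_k(x_k))$. These are nondecreasing, $K$-Lipschitz and have zeros. So $f_{\xi,q}$ is convex and $K$-smooth, and it has a minimizer.

Write $\varphi_T^\xi$ and $\varphi_T^{\xi,q}$ for the output maps on the two losses. Let $H$ be the set of $\boldsymbol z\in I$ whose queries on $f_{\xi,q}$ all have $k$-th coordinate outside $B_k$, for every $k$. This set is Borel. Only countably many gradient histories occur on it, and $\varphi_T^{\xi,q}$ is a translation on the part with any given history. Lemma 2 gives

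$$\operatorname{vol}\{\boldsymbol z\in H:\varphi_T^{\xi,q}(\boldsymbol z)\in A\}\le M\operatorname{vol}(A)\quad\text{for all Borel }A.\tag{7}$$

**Comparing the two runs.** Fix $\boldsymbol z$. The optimizer started at $\boldsymbol z$ defines a query rule. Whenever it repeats a number in some coordinate, reuse the earlier answer and query a fresh number instead, as in the proof of Lemma 4. This yields a query rule $y(v)$ that is always regular and includes every number the optimizer actually queries. The optimizer's output is a Borel function $o(v)$.

The run on $f_\xi$ uses the rule $y(v)$. For fixed $q$, the run on $f_{\xi,q}$ uses the rule $q(y(v))$, where $q_k$ acts on column $k$. Let $\chi_q(v)$ be the indicator that $q(y(v))$ is regular and that $y_{t,k}(v)\notin B_k$ for all $t,k$. By Lemma 4,

$$\Pr\big[\boldsymbol z\in H,\ \varphi_T^{\xi,q}(\boldsymbol z)\in A\big]\ge\int_{o(v)\in A}\mathbb E_q\big[\chi_q(v)\,\pi_{q(y(v))}(v)\big]\,dv,$$

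where the product is read as zero when $\chi_q(v)=0$.

Fix $v$. For large $N$, the entries in each column of $y(v)$ are more than $2/N$ apart. They then lie in different cells, and $q(y(v))$ is regular for every $q$. Hence $\mathbb E_q\chi_q(v)=(1-a)^{DT}$. By continuity, $\pi_{q(y(v))}(v)\to\pi_{y(v)}(v)$ uniformly in $q$. Fatou's lemma and Lemma 4 give

$$\liminf_{N\to\infty}\Pr\big[\boldsymbol z\in H,\ \varphi_T^{\xi,q}(\boldsymbol z)\in A\big]\ge(1-a)^{DT}\Pr\big[\varphi_T^\xi(\boldsymbol z)\in A\big].$$

Integrate over $\boldsymbol z\in I$, and use Fatou's lemma again, Fubini's theorem and (7). With $\rho=M^{-1/D}(1-a)^T$, we obtain

$$\int_I\Pr\big[\varphi_T^\xi(\boldsymbol z)\in A\big]\,d\boldsymbol z\le\rho^{-D}\operatorname{vol}(A).\tag{8}$$

**From volume to distance.** Let $\boldsymbol z$ be uniform on a centered ball of radius $r$ contained in $I$, independently of $\xi$. Taking $A$ in (8) to be a centered ball of radius $u$ gives

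$$\Pr\big[\|\varphi_T^\xi(\boldsymbol z)\|\le u\big]\le\Big(\frac u{\rho r}\Big)^D.$$

Thus $\|\varphi_T^\xi(\boldsymbol z)\|$ stochastically dominates $\rho\|\boldsymbol z\|$. The standard Gaussian is a mixture of uniform distributions on centered balls. For both choices of $m$, we therefore have

$$\mathbb E_\xi\|\mathcal X^{(T)}\|^2\ge\rho^2\|\mathcal X^{(0)}\|^2.$$

Some $\xi$ in the support of $\pi$ then satisfies $\|\mathcal X^{(T)}\|\ge\rho\|\mathcal X^{(0)}\|$. Now $\|\mathcal X^*\|\le\sqrt D\,\delta/\mu$, while $\rho$ does not depend on $\delta$ and is strictly larger than $M^{-1/D}(1-\nu/K)^T$. Choosing $\delta$ small enough proves the first claim.

Strong convexity then gives

$$\operatorname{err}_T\ge\frac\mu{2K}M^{-2/D}\Big(1-\frac\nu K\Big)^{2T}.$$

Take $\mu=K/(2T+1)$, let $\nu\downarrow\mu$, and use $(1-\frac1{2T+1})^{2T}\ge1/e$. This proves the second claim. ∎

### A.7 Proof of Proposition 1

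Write $\boldsymbol x_i=\boldsymbol x_i^{(0)}$ and put $\lambda=(T+1)^2/(4K)$. Define

$$C=\Big\{\mathcal Y:\ \|\Delta\boldsymbol y\|\le\|\Delta\boldsymbol x\|\ \text{ and }\ \langle\Delta\boldsymbol y,\Delta\boldsymbol x\rangle\ge\frac{\|\Delta\boldsymbol x\|^2}{1+\lambda K}\ \text{ for all pairs}\Big\}.$$

This set is closed and convex, and it contains $\mathcal X^{(0)}$. By Cauchy–Schwarz, each of its points satisfies the claimed distance bounds.

We run on $C$ the accelerated method of Auslender and Teboulle (2006), in the form of Tseng (2008). Let $\theta_0=1$, and let $\theta_{t+1}\in(0,1)$ solve $\theta_{t+1}^2=(1-\theta_{t+1})\theta_t^2$. Then $\theta_t\le2/(t+2)$. Starting from $\mathcal A_0=\mathcal B_0=\mathcal X^{(0)}$, set for $t<T$

$$\begin{aligned}
\mathcal X^{(t)}&=(1-\theta_t)\mathcal A_t+\theta_t\mathcal B_t,\\
\mathcal B_{t+1}&=\operatorname{Proj}_C\big(\mathcal B_t-\mathcal G^{(t)}/(\theta_tK)\big),\\
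\mathcal A_{t+1}&=(1-\theta_t)\mathcal A_t+\theta_t\mathcal B_{t+1}.
\end{aligned}$$

Output $\mathcal X^{(T)}=\mathcal A_T$. The method is equivariant, and all these points lie in $C$ for every loss.

Now let $L$ be convex, and let $l_t$ be its tangent affine function at $\mathcal X^{(t)}$. For any $\mathcal Z\in C$,

$$\begin{aligned}
L(\mathcal A_{t+1})&\le(1-\theta_t)\,l_t(\mathcal A_t)+\theta_t\Big[l_t(\mathcal B_{t+1})+\frac{\theta_tK}2\|\mathcal B_{t+1}-\mathcal B_t\|^2\Big]\\
&\le(1-\theta_t)L(\mathcal A_t)+\theta_tL(\mathcal Z)+\frac{\theta_t^2K}2\big(\|\mathcal Z-\mathcal B_t\|^2-\|\mathcal Z-\mathcal B_{t+1}\|^2\big).
\end{aligned}$$

The first line is smoothness. The second uses $l_t\le L$ and the fact that $\mathcal B_{t+1}$ minimizes the strongly convex bracket over $C$. Subtract $L(\mathcal Z)$, divide by $\theta_t^2$ and sum over $t<T$. This gives

$$L(\mathcal X^{(T)})\le L(\mathcal Z)+\frac{\|\mathcal Z-\mathcal X^{(0)}\|^2}{2\lambda}\qquad(\mathcal Z\in C).\tag{9}$$

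We show that the unconstrained minimizer $\mathcal Z$ of the right side lies in $C$. It satisfies $\mathcal X^{(0)}=\mathcal Z+\lambda\nabla L(\mathcal Z)$, so $\Delta\boldsymbol x=\Delta\boldsymbol z+\lambda\Delta\boldsymbol g$. Put $w=\langle\Delta\boldsymbol g,\Delta\boldsymbol z\rangle$. By (4) and (5), $0\le w\le K\|\Delta\boldsymbol z\|^2$ and $\|\Delta\boldsymbol g\|^2\le Kw$. Hence

$$\begin{aligned}
\|\Delta\boldsymbol z\|^2\le\|\Delta\boldsymbol x\|^2&\le\|\Delta\boldsymbol z\|^2+2\lambda w+\lambda^2Kw\\
&\le(1+\lambda K)(\|\Delta\boldsymbol z\|^2+\lambda w)=(1+\lambda K)\langle\Delta\boldsymbol z,\Delta\boldsymbol x\rangle.
\end{aligned}$$

So $\mathcal Z\in C$. Comparing $\mathcal Z$ with a nearest minimizer of $L$ in (9) yields $L(\mathcal X^{(T)})-\min L\le R^2/(2\lambda)=2KR^2/(T+1)^2$. ∎

### A.8 Proof of Proposition 2

Put $\kappa=1/\varepsilon$, $\lambda=\kappa/K$ and $\Lambda=4n\kappa$. Define

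$$F(\mathcal U)=\lambda L(\mathcal X^{(0)}+\mathcal U)+\tfrac12\|\mathcal U\|^2.$$

**The optimizer.** Starting from $0$, run $t$ steps of Nesterov's method on $F$, tuned for $1$-strongly convex and $(1+\kappa)$-smooth functions. Call the result $\mathcal U$. One more query gives $\mathcal G=\nabla L(\mathcal X^{(0)}+\mathcal U)$ and the residual $r=\|\mathcal U+\lambda\mathcal G\|$.

For $k=0,\dots,n$, form the graph that joins $i$ and $j$ when $\|\Delta\boldsymbol u\|\le r\Lambda^k$. These $n+1$ graphs are nested, and each has between $1$ and $n$ components. So there is a least $k<n$ for which graphs $k$ and $k+1$ have the same components. Put $\sigma=r\Lambda^k$. Replace each $\boldsymbol u_i$ by the mean $\bar{\boldsymbol u}_i$ over its component, which moves it by at most $(n-1)\sigma$. Output $\mathcal X^{(0)}+\bar{\mathcal U}$. Every operation respects A1 and A2.

**No merging.** Two neurons in the same component keep their initial difference. For neurons in different components, $\|\Delta\boldsymbol u\|>\Lambda\sigma$. With $\mathcal Y=\mathcal X^{(0)}+\mathcal U$, inequality (4) gives

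$$\|\Delta\boldsymbol y\|\ge\frac{\|\Delta\boldsymbol g\|}K\ge\frac{\|\Delta\boldsymbol u\|-2r}\kappa>(4n-2)\sigma.$$

Averaging changes this difference by at most $2(n-1)\sigma$, so the two outputs are distinct. The argument includes the case $r=0$ and uses no convexity.

**Accuracy.** Let $L$ be convex, and let $\mathcal U^*$ minimize $F$. Comparison with a nearest minimizer of $L$ gives $F(\mathcal U^*)\le\lambda\min L+R^2/2$, and hence $\|\mathcal U^*\|\le R$. Nesterov's guarantee (Nesterov, 2004, Section 2.2) is

$$F(\mathcal U)-F(\mathcal U^*)\le\frac{2+\kappa}2\,\|\mathcal U^*\|^2e^{-t/\sqrt{1+\kappa}}.$$

Smoothness gives $r^2\le2(1+\kappa)(F(\mathcal U)-F(\mathcal U^*))$. Thus some $t=O(n\sqrt\kappa\log\Lambda)$, independent of $R$, ensures $r\le R\Lambda^{-n-2}$. Strong convexity gives $\|\mathcal U-\mathcal U^*\|\le r$, so

$$\|\bar{\mathcal U}-\mathcal U^*\|\le r+n^{3/2}r\Lambda^{n-1}\le r\Lambda^{n+1}\le R/\Lambda.$$

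Finally,

$$\lambda L(\mathcal X^{(0)}+\bar{\mathcal U})\le F(\bar{\mathcal U})\le F(\mathcal U^*)+\frac{(1+\kappa)R^2}{2\Lambda^2}\le\lambda\min L+R^2.$$

Hence $\operatorname{err}_T\le1/\kappa=\varepsilon$. ∎

### A.9 Proof of Proposition 3

Let $\eta K\le(1-\sqrt\beta)^2$, and write $\delta_t=\|\Delta\boldsymbol x^{(t)}\|$. The triangle inequality and (4) give

$$\delta_{t+1}\ge(1+\beta-\eta K)\delta_t-\beta\delta_{t-1}\ge2\sqrt\beta\,\delta_t-\beta\delta_{t-1}.$$

Since $\delta_0=\delta_{-1}$, induction gives $\delta_{t+1}\ge\sqrt\beta\,\delta_t$. Distinct neurons therefore stay distinct.

Conversely, let $\eta K>(1-\sqrt\beta)^2$. On $f(\boldsymbol x)=\lambda\|\boldsymbol x\|^2/2$, the iterates are $\mathcal X^{(t)}=c_t(\lambda)\mathcal X^{(0)}$, where

$$c_{-1}=c_0=1,\qquad c_{t+1}=(1+\beta-\eta\lambda)c_t-\beta c_{t-1}.$$

Choose $\lambda\le K$ with $(1-\sqrt\beta)^2<\eta\lambda<(1+\sqrt\beta)^2$. The characteristic roots are $\sqrt\beta\,e^{\pm i\omega}$ with $0<\omega<\pi$, so $c_t(\lambda)<0$ for some $t$. The polynomial $c_t$ satisfies $c_t(0)=1$, so it has a root $\lambda'\in(0,\lambda)$. On the quadratic with curvature $\lambda'$, all neurons reach the origin at time $t$. ∎
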